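\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\He}{\mathsf{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of Preserving the Passivity Radius in Model Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many states a reduced model needs in order to keep the passivity radius of a system. Suppose that a strictly passive system with $m$ ports has a stable approximant of order $k$ with small relative $H_\infty$ error $\varepsilon$. We construct a port-Hamiltonian model of order $O(mk\log(1/\varepsilon)\log\log(1/\varepsilon))$, with relative error at most $10\varepsilon$, whose passivity radius is at least that of every realization of the system. The implied constant is absolute. For each fixed $m$ we prove a matching worst-case lower bound, including the iterated logarithm. The construction blends the approximant with a passive interpolant, whose nodes are chosen from the poles and imaginary spectral zeros of the shifted approximant. We also show that projection with a certificate of the shifted system, which includes parameterized spectral zero interpolation, satisfies no such order bound uniformly in the shift.
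\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns passive linear time-invariant systems
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with real coefficients, $n$ states, $m$ ports, and transfer function $Z(s)=C(sI-A)^{-1}B+D$. The \emph{passivity radius} of \eqref{sys} measures how far the coefficients can be perturbed before passivity is lost. Mehrmann and Van Dooren \cite{MeV} showed that its largest value over the realizations of a strictly passive $Z$ is $\Xi/2$, where $\Xi=\Xi(Z)$ is the largest $\xi$ for which
\begin{equation}\label{shift}
Z_\xi(s):=Z(s-\xi/2)-\tfrac{\xi}{2}I_m
\end{equation}
is passive. Descriptor systems are treated in \cite{BPV}.

Passivity is preserved by several reduction methods. These include positive-real balancing and its relatives \cite{GuA,BMS,BrU}, port-Hamiltonian projection \cite{GPBS}, and the spectral zero interpolation of Antoulas \cite{Ant} and Sorensen \cite{Sor}. Benner, Goyal and Van Dooren \cite{BGV} applied the last method to $Z_\xi$ and obtained reduced models with passivity radius at least $\xi/2$, for any $\xi<\Xi$. They found the errors in their circuit example to be far from optimal, and pointed to the constraints imposed on the reduced models. This raises the question whether a reduced model can keep the passivity radius and still be nearly as accurate as an unconstrained one.

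The difficulty is that the error is measured on the imaginary axis, whereas the constraint concerns the larger half plane $\re s>-\xi/2$. A very accurate approximant of $Z$ may have poles in that half plane. Balancing methods can be applied to $Z_\xi$, but their error bounds then involve singular values of the shifted system, and these need not decay (Remark~\ref{rem:bath}). We know of no earlier bound that is uniform in $\xi\le\Xi$ and involves only the unconstrained approximation error.

To make the question precise, let $N_m(k,\varepsilon,K)$ be the least $N$ with the following property. Whenever $\xi>0$, the $m\times m$ function $Z_\xi$ is passive, and $Z$ has a stable approximant of order at most $k$ with relative $H_\infty$ error at most $\varepsilon$, there is a $\hat Z$ of order at most $N$, with relative error at most $K\varepsilon$, such that $\hat Z_\xi$ is passive. It is not clear beforehand that this number is finite. We prove that
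\begin{equation}\label{law}
c_1\,k\Lambda\log\Big(2+\frac{\Lambda}{\log K}\Big)\le N_m(k,\varepsilon,K)\le c_2\,mk\Lambda\log\Big(2+\frac{\Lambda}{\log K}\Big),
\qquad \Lambda:=\log\frac1\varepsilon,
\end{equation}
for $k\ge1$, $\varepsilon\le\varepsilon_0$ and $10\le K\le\varepsilon^{-1/4}$. Here $c_1,c_2,\varepsilon_0>0$ are absolute constants. Our contributions are as follows:
\begin{enumerate}
\item we obtain the upper bound, which does not depend on $n$, on $\xi$ or on the poles of $Z$, by an explicit construction, and we extend it to non-passive systems;
\item we prove the lower bound, and show that for fixed $K$ a logarithmic factor is needed even to keep a fixed fraction of the radius;
\item we show that the projections used in \cite{BGV} cannot achieve any bound depending only on $m,k,\varepsilon$ and $K$, however the spectral zeros are selected.
\end{enumerate}

We write $V^\T$ and $V^\He$ for the transpose and the conjugate transpose, $\|\cdot\|$ for the spectral norm, and $\succeq$ for the semidefinite order. Transfer functions are real, rational and proper. Their order $\deg$ is the McMillan degree, and \emph{stable} means that all poles lie in the open left half plane. The line $\re s=x$ is denoted by $\Gamma_x$, and $\|G\|_\infty$ is the supremum of $\|G\|$ on $\Gamma_0$. All constants implied by $O(\cdot)$ are absolute.

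Section~\ref{sec:pas} collects the background. In Section~\ref{sec:viol} we show that a shifted approximant can violate passivity significantly only on a small set of frequencies, and in Section~\ref{sec:blend} we repair it there. The lower bounds are in Section~\ref{sec:low}. Projections are discussed in Section~\ref{sec:proj}, and Section~\ref{sec:concl} lists what remains open.

\section{Passive systems and their passivity radius}\label{sec:pas}

For a transfer function $G$ put $\Phi_G(\omega):=G(\imath\omega)+G(\imath\omega)^\He$.

\begin{definition}
A transfer function $G$ is \emph{passive} if it is analytic and satisfies $G(s)+G(s)^\He\succeq0$ for $\re s>0$. It is \emph{strictly passive} if it is stable and $\Phi_G\succ0$ on $\R\cup\{\infty\}$. We call $Z$ \emph{$\xi$-passive} if $Z_\xi$ is passive.
\end{definition}

We use two classical characterizations \cite{AnV,Wil}. First, $G$ is passive if and only if it has no poles in $\re s>0$, its imaginary poles are simple with positive semidefinite residues, and $\Phi_G\succeq0$ away from them. Second, a minimal model $\M=\{A,B,C,D\}$ has a passive transfer function if and only if there is a \emph{certificate} $X\succ0$ with
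\begin{equation}\label{kyp}
\W(X,\M):=\begin{bmatrix}-A^\T X-XA& C^\T-XB\\ C-B^\T X& D+D^\T\end{bmatrix}\succeq0 .
\end{equation}
In coordinates where $X=I$, the model is called a normalized port-Hamiltonian realization.

The passivity radius of $\M$ is the infimum of the spectral norms of the perturbations of $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ that destroy passivity. The following fact is from \cite{MeV}.

\begin{lemma}\label{lem:radius}
Let $\xi>0$. A transfer function $Z$ has a realization with passivity radius at least $\xi/2$ if and only if it is $\xi$-passive. The realization can then be chosen normalized port-Hamiltonian.
\end{lemma}

\begin{proof}
The function $Z_\xi$ has the model $\M_\xi:=\{A+\frac\xi2I,B,C,D-\frac\xi2I\}$, and
\begin{equation}\label{kypshift}
\W(X,\M)=\W(X,\M_\xi)+\xi\diag(X,I_m).
\end{equation}
If $\M_\xi$ has the certificate $I$, then $\W(I,\M)\succeq\xi I$. This matrix stays positive definite under all perturbations of $\M$ of norm less than $\xi/2$. Conversely, $\M_{\xi'}$ is a perturbation of $\M$ of norm $\xi'/2$. If the radius is at least $\xi/2$, then $Z_{\xi'}$ is passive for all $0<\xi'<\xi$, and hence so is $Z_\xi$.
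\end{proof}

Both halves of \eqref{law} use the following form of the Bernstein--Walsh inequality.

\begin{lemma}\label{lem:BW}
Let $p_1,\dots,p_d$ lie to the left of $\Gamma_x$, and put $b(s):=\prod_{j}(s-p_j)/(s-2x+\bar p_j)$. Then $|b|\le1$ for $\re s\le x$, and
\[
\int_\R\log\frac1{|b(x-h+\imath\omega)|}\,d\omega\le2\pi hd\qquad(h>0).
\]
Suppose that $G$ is proper and rational, that $\|G\|\le M$ on $\Gamma_x$, and that $bG$ has no poles to the left of $\Gamma_x$. Then $\|bG\|\le M$ for $\re s\le x$.
\end{lemma}

\begin{proof}
Put $h_j=x-\re p_j$. The $j$th factor contributes
\[
\frac12\int_\R\log\frac{t^2+(h+h_j)^2}{t^2+(h-h_j)^2}\,dt=2\pi\min(h,h_j)
\]
to the integral. The other claims follow from the maximum principle, since $|b|=1$ on $\Gamma_x$.
\end{proof}

\section{Locating the passivity violations}\label{sec:viol}

We scale the problem so that passivity is imposed on $\Gamma_0$ and the error is measured on $\Gamma_1$. In this section and the next, $F$ is a passive $m\times m$ transfer function and $r$ is a transfer function of order at most $k$, where $k\ge1$. We assume that $0<\delta\le1/4$ and
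\begin{equation}\label{setup}
\|F(s)\|\le1,\qquad\|F(s)-r(s)\|\le\delta\qquad(\re s\ge1).
\end{equation}
We fix $\mu\in(1,1/\delta]$, which controls the permitted loss of accuracy, and set
\begin{equation}\label{param}
\alpha:=\tfrac12\log\mu,\quad L:=5+\lceil\log_2(1/\delta)\rceil,\quad \nu:=L/\alpha,\quad \ell:=4+\lceil\log\nu\rceil,\quad\gamma:=4\mu\delta .
\end{equation}
Note that $\nu\ge1$ and $2^{-L}\le\delta/32$.

Let $p_j$ be the poles of $r$, counted with multiplicity, so that $\re p_j<1$. Let $b$ be their product from Lemma~\ref{lem:BW} for the line $\Gamma_3$. Then $b$ is real, and
\begin{equation}\label{b}
|b|\le1\ \text{ and }\ \|br\|\le2\quad(\re s\le3),\qquad \int_\R\log\frac1{|b(\imath\omega)|}\,d\omega\le6\pi k .
\end{equation}

The \emph{violation set} is
\[
\Omega:=\{\omega\in\R:\ \Phi_r(\omega)+\gamma I\text{ is finite and has a negative eigenvalue}\}.
\]
Its endpoints are imaginary poles or imaginary spectral zeros of $r+\frac\gamma2I$. They can be found from a Hamiltonian eigenvalue problem, as in passivity enforcement \cite{Gri}. We will show that $\Omega$ has measure $O(k\ell)$, however widely the poles of $r$ are spread.

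To do so we test the passivity of $F$ on analytic functions concentrated in $\Omega$. When $m>1$, this requires a direction of violation that depends analytically on $\omega$ and has low degree. We obtain one from a theorem of Witt \cite{Wit}: \emph{a nonsingular quadratic form in at least three variables over the field $\R(\omega)$ has a nontrivial zero if it is indefinite for all but finitely many real $\omega$.} The degree is controlled by adapting the descent of Cassels \cite{Cas}; see \cite{Pre} for function fields.

\begin{lemma}\label{lem:dir}
Let $\Psi(\omega)$ be a proper rational $m\times m$ function of degree at most $d$, Hermitian for real $\omega$, with $\Psi(\infty)\succ0$. The set $\Omega_\Psi\subset\R$ on which $\Psi$ is finite and has a negative eigenvalue is bounded and open, and has at most $2d$ boundary points. If it is not empty, there is a complex vector polynomial $u$ of degree at most $4d$, vanishing nowhere in $\mathbb C$, such that
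\[
u(\omega)^\He\Psi(\omega)u(\omega)\le0\qquad(\omega\in\Omega_\Psi).
\]
\end{lemma}

\begin{proof}
The inertia of $\Psi$ is locally constant away from the poles of $\Psi$ and of $\Psi^{-1}$. This gives the first claim.

Choose a real polynomial $q_0$ of even degree $2e\le2d$ that is positive on $\Omega_\Psi$ and negative off it, with finitely many exceptions. Put $q=q_0/(1+\omega^2)^e$. Writing $u=u_1+\imath u_2$, consider
\begin{equation}\label{form}
u^\He\Psi u+q\,t_1^2+t_2^2
\end{equation}
as a quadratic form over $\R(\omega)$ in the $2m+2$ variables $(u_1,u_2,t_1,t_2)$. Its symmetric matrix $S(\omega)$ is similar, by a constant matrix, to $\diag(\Psi,\Psi^\T,q,1)$. Thus $S$ is proper and nonsingular, has degree at most $4d$, and is indefinite for all but finitely many $\omega$. By Witt's theorem there is a real vector polynomial $x\ne0$ with $x^\T Sx=0$. Take one of least degree $N$.

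Suppose that $N>4d$. For $\sigma=\sum_{j=1}^N\sigma_j\omega^{-j}$ with real $\sigma_j$, let $y$ be the polynomial part of $\sigma x$. The map $\sigma\mapsto y$ is linear and injective, and $\deg y<N$. In terms of a minimal realization of $S$, the strictly proper part of $Sy$ is
\[
C_S(\omega I-A_S)^{-1}\sum\nolimits_jA_S^jB_Sy_j,\qquad\text{where } y=\sum\nolimits_jy_j\omega^j .
\]
It vanishes under at most $4d$ linear conditions. We can therefore choose $y\neq0$ such that $Sy$ is a polynomial. By minimality of $N$, we have $y^\T Sy\ne0$. Hence
\[
x':=(y^\T Sy)\,x-2(x^\T Sy)\,y
\]
is a vector polynomial and a nonzero multiple of the reflection of $x$ along $y$. In particular $x'\ne0$ and $x'^\T Sx'=0$. Now substitute $y=\sigma x+w$, with $w$ strictly proper. Using $x^\T Sx=0$, we get
\[
x'=(w^\T Sw)\,x-2(x^\T Sw)\,w .
\]
Since $S$ is proper, this gives $\deg x'\le N-2$, a contradiction. Therefore $N\le4d$.

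As $q>0$ almost everywhere on $\Omega_\Psi$, the component $u$ of $x$ is not identically zero. By \eqref{form}, it satisfies $u^\He\Psi u\le0$ on $\Omega_\Psi$. Finally, divide $u$ by the greatest common divisor of its entries. The inequality is preserved by continuity.
\end{proof}

\begin{theorem}\label{th:viol}
Under \eqref{setup} and \eqref{param}, the set $\Omega$ consists of at most $4k$ intervals, of total length at most $8k\ell+352\pi k$.
\end{theorem}

\begin{proof}
The function $\Psi=\Phi_r+\gamma I$ has degree at most $2k$, and $\Psi(\infty)\succeq(\gamma-2\delta)I\succ0$. By Lemma~\ref{lem:dir}, $\Omega$ has at most $4k$ boundary points. Assume that $\Omega\neq\emptyset$, and regard the vector $u$ of that lemma as a polynomial in $s=\imath\omega$, of degree at most $8k$.

\emph{Normalizing the direction.} Let $p$ be a scalar polynomial with all zeros to the left of $\Gamma_{-1}$ and with $|p|=\|u\|$ on $\Gamma_{-1}$. Put $v=u/p$. Then $\|v\|\le1$ for $\re s\ge-1$. The rational identity $v(-2-\bar s)^\He v(s)=1$ holds on $\Gamma_{-1}$ and hence everywhere. It gives
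\[
1/\|v(\imath\omega)\|\le\|v(-2+\imath\omega)\|.
\]
Applying Lemma~\ref{lem:BW} to $v$ and $\Gamma_{-1}$, with $h=1$, we find $\int\log(1/\|v(\imath\omega)\|)\,d\omega\le16\pi k$. Together with \eqref{b} and the inequality $1-y^2\le2\log(1/y)$, this yields
\begin{equation}\label{defect}
\int_\R\big(1-\|(bv)(\imath\omega)\|^2\big)\,d\omega\le44\pi k .
\end{equation}

\emph{The test function.} Let $\kappa(t):=\exp(-2\alpha(\cosh t-1))$ and $T:=\int_\R\kappa$. We have $\kappa(t)^{1/2}\le\kappa(t/\sqrt2)$ and $\alpha(\cosh\ell-1)\ge26L$. Therefore
\begin{equation}\label{kappa}
\int_\R\kappa^{1/2}\le\sqrt2\,T,\qquad\int_{|t|>\ell}\kappa\le\sqrt2\,e^{-26L}\,T\le\frac{\delta T}{32}.
\end{equation}
For $\omega_0\in\R$ put
\[
w(s):=b(s)v(s)\exp\big(\alpha(1-\cos(s-\imath\omega_0))\big).
\]
This function is analytic for $|\re s|\le1$. Since $\cos1>1/2$, it satisfies
\[
\|w(x+\imath\omega)\|^2\le e^\alpha\kappa(\omega-\omega_0)^{1/2}\qquad(|x|\le1).
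\]
Define
\[
I_x(G):=\int_\R w(-x+\imath\omega)^\He\,G(x+\imath\omega)\,w(x+\imath\omega)\,d\omega .
\]
If $bG$ is analytic and bounded for $0\le\re s\le1$, then $I_0(G)=I_1(G)$ by Cauchy's theorem. Take $G=F(\cdot+t)$ and let $t\downarrow0$. Passivity of $F$ then gives $\re I_1(F)\ge0$. Taking $G=r$, and using \eqref{setup} and \eqref{kappa}, we obtain
\begin{equation}\label{test}
\int_\R w(\imath\omega)^\He\Phi_r(\omega)w(\imath\omega)\,d\omega=2\re I_1(r)\ge-2|I_1(F-r)|\ge-2\sqrt2\,e^\alpha\delta T .
\end{equation}

\emph{Long violations.} Suppose that $[\omega_0-\ell,\omega_0+\ell]\subset\Omega$. We claim that
\begin{equation}\label{claim}
\int_\R\big(1-\|(bv)(\imath\omega)\|^2\big)\kappa(\omega-\omega_0)\,d\omega>T/8 .
\end{equation}
If not, then by \eqref{kappa} the integral of $\|w(\imath\omega)\|^2$ over $[\omega_0-\ell,\omega_0+\ell]$ is at least $3T/4$. On this interval $w^\He\Phi_rw\le-\gamma\|w\|^2$. Outside it, $w^\He\Phi_rw\le4\kappa(\omega-\omega_0)$ by \eqref{b}. The left side of \eqref{test} is then at most
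\[
-\tfrac34\gamma T+\tfrac18\delta T=-\big(3\mu-\tfrac18\big)\delta T<-2\sqrt2\,e^\alpha\delta T,
\]
which is impossible. This proves \eqref{claim}.

By \eqref{defect}, the integral over $\omega_0$ of the left side of \eqref{claim} is at most $44\pi kT$. So \eqref{claim} holds on a set of measure at most $352\pi k$. Every other point of $\Omega$ lies within distance $\ell$ of a boundary point.
\end{proof}

We must also avoid the frequencies at which the poles of $r$ have a strong effect. Put $d_j:=6-\re p_j>5$ and
\[
P(\omega):=\sum_j\frac{15\,d_j}{d_j^2+(\omega-\im p_j)^2}.
\]

\begin{definition}
The \emph{cells} are the intervals $[j\ell-\ell/2,\,j\ell+\ell/2]$, $j\in\mathbb Z$. A cell is \emph{marked} if it meets $\Omega\cup\{P>1/4\}$. The set of indices of the marked cells is denoted by $\mathcal J$.
\end{definition}

\begin{corollary}\label{cor:cells}
The set $\mathcal J$ is symmetric about $0$ and has $O(k)$ elements. If $|\re s|\le2$ and $\im s$ lies in no marked cell, then $|b(s)b(-s)-1|\le1/2$.
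\end{corollary}

\begin{proof}
The symmetry holds because $r$ is real. By Theorem~\ref{th:viol}, $\Omega$ meets at most $|\Omega|/\ell+8k=O(k)$ cells. Since $|P'|\le P/5$, a cell that meets $\{P>1/4\}$ contains a unit interval on which $P>1/5$. As $\int P\le15\pi k$, there are at most $75\pi k$ such cells.

With $z_j=s-\imath\im p_j$ we have
\[
b(s)b(-s)=\prod_j\Big(1-\frac{12(d_j-3)}{d_j^2-z_j^2}\Big).
\]
For $|\re s|\le2$ we also have $|d_j^2-z_j^2|\ge\frac{21}{25}\big(d_j^2+(\im z_j)^2\big)$. Outside the marked cells, it follows that
\[
|b(s)b(-s)-1|\le e^{P(\im s)}-1\le e^{1/4}-1<1/2.\qedhere
\]
\end{proof}

\section{Blending with a passive interpolant}\label{sec:blend}

We now replace $r$ near the marked cells by a passive interpolant of $F$. The two are joined by a scalar rational switch $\chi$. The switch must pass from about $\delta$ to about $1-\delta$ over a short distance, while staying bounded in a strip.

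Expand $(1+z/\nu)^L(1+1/(\nu z))^L=\sum_{j=-L}^Lg_jz^j$ and define
\begin{equation}\label{switch}
g(z):=\frac{\sum_{j\le0}g_jz^j}{\sum_{j}g_jz^j},\qquad
Y(s):=\frac{8\nu\,2^\ell}{b(s)b(-s)}\sum_{j\in\mathcal J}\beta_j(s),\qquad\chi:=g\circ Y,
\end{equation}
where
\[
\beta_j(s):=\Big(1-\frac{(s-\imath j\ell)^2}{16\ell^2}\Big)^{-\ell}.
\]
In the next two lemmas we assume that $\mathcal J\ne\emptyset$, and we write $d(s):=\min_{j\in\mathcal J}|\im s-j\ell|$.

\begin{lemma}\label{lem:switch}
The function $\chi$ is real, rational and proper, has degree $O(kL\ell)$, and satisfies $0\le\chi\le1$ on $\Gamma_0$. In the strip $|\re s|\le2$, the product $\chi r$ has no poles, and
\begin{enumerate}
\item[(i)] $|\chi|\le\mu$;
\item[(ii)] $\|\chi r\|\le\mu\delta/16$ if $\im s$ lies in a marked cell;
\item[(iii)] $|1-\chi|\le\mu\delta/(32\,d(s)^2)$ if $d(s)\ge100\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
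The coefficients $g_j$ are positive, $g_0\ge1$, and $\sum_j g_j=(1+1/\nu)^{2L}\le\mu$. Thus $g$ has degree at most $2L$, maps $[0,\infty]$ into $[0,1]$, and has $g(0)=1$. The function $Y$ is real, has degree at most $2\ell|\mathcal J|+2k$, is nonnegative on $\Gamma_0$, and vanishes at infinity. This proves the first sentence.

We next estimate $g$. If $\re z\ge0$, then $|1+z/\nu|\ge1$ and $|1+1/(\nu z)|\ge\max(1,1/(\nu|z|))$. For $|z|\ge1$ the numerator of $g$ in \eqref{switch} has modulus at most $\mu$. For $|z|\le1$ the numerator of $1-g$ has modulus at most $\mu-1$. Hence, for $\re z\ge0$,
\begin{equation}\label{g1}
|g(z)|\le\mu,\qquad\text{and}\qquad|1-g(z)|\le\mu(\nu|z|)^L\ \text{ if }|z|\le1 .
\end{equation}
If $|z|\ge4\nu$, with any argument, then $|1+z/\nu|\,|1+1/(\nu z)|\ge|z|/(2\nu)$. In that case
\begin{equation}\label{g2}
|g(z)|\le\mu\,(2\nu/|z|)^L .
\end{equation}

Now let $s-\imath j\ell=x+\imath t$ with $|x|\le2$. Then
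\[
|\arg\beta_j(s)|\le\ell\,\frac{2|xt|}{16\ell^2-x^2+t^2}\le\frac{2\ell}{\sqrt{16\ell^2-4}}<\frac\pi4 .
\]
Moreover $|\beta_j(s)|\le(4\ell/|t|)^{2\ell}$, and $|\beta_j(s)|\ge2^{-\ell}$ when $|t|\le\ell/2$.

If $\im s$ lies in a marked cell, it follows that $\re\sum_j\beta_j\ge2^{-\ell-1}$, and so $|Y|\ge4\nu/|b|$. By \eqref{g2}, $|\chi|\le\mu2^{-L}|b|$. Together with \eqref{b}, this gives (i) and (ii) at such points.

At all other points of the strip, Corollary~\ref{cor:cells} gives $|\arg Y|\le\pi/4+\pi/6$ and $|b|\ge1/2$. So (i) follows from \eqref{g1}, and $\|r\|\le4$. In particular, $\chi r$ is bounded in the whole strip.

Finally, let $d(s)=\tau\ell$ with $\tau\ge100$. Then
\[
\sum_j|\beta_j|\le2\sum_{i\ge0}\Big(\frac4{\tau+i}\Big)^{2\ell}\le2\tau\Big(\frac4\tau\Big)^{2\ell}.
\]
Using $\nu\le e^{\ell-4}$ and $\ell\ge4$, we obtain
\[
\nu|Y|\le32\nu^2\tau\Big(\frac{32}{\tau^2}\Big)^\ell\le\frac\tau{90}\Big(\frac{16}\tau\Big)^{2\ell}\le\frac1{2\tau^2\ell^2}.
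\]
Now \eqref{g1} gives (iii).
\end{proof}

As interpolation \emph{nodes} we take the points $1+\imath y$ with $y\in\mathbb Z$ and $d(\imath y)\le100\ell$. They form a self-conjugate set with $O(k\ell)$ elements.

\begin{lemma}\label{lem:interp}
There is a passive $\hat F$ of order $O(mkL\ell)$ such that
\[
\|(1-\chi)(F-\hat F)\|\le\mu\delta/2\qquad(1\le\re s\le2).
\]
\end{lemma}

\begin{proof}
Take a model $\{A,B,C,D\}$ of $F$ with certificate $I$. Let $V$ be a real orthonormal basis of the space spanned by the columns of $(aI-A)^{-i}B$, where $a$ runs through the nodes and $1\le i\le L$. The model $\{V^\T AV,V^\T B,CV,D\}$ again satisfies \eqref{kyp} with $X=I$. Its transfer function $\hat F$ is therefore passive. By the moment matching property of rational Krylov spaces \cite{GVV,GPBS}, $F-\hat F$ vanishes to order at least $L$ at each node.

Fix a node $a$, and expand $F$ and $\hat F$ in powers of $\zeta=(s-a)/(s+\bar a)$. Both have positive semidefinite Hermitian part for $|\zeta|<1$, and both have constant term $F(a)$. By Carath\'eodory's inequality, all their Taylor coefficients have norm at most $2\|F(a)\|\le2$. Thus
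\[
\|F(s)-\hat F(s)\|\le\frac{4|\zeta|^L}{1-|\zeta|}.
\]

Let $1\le\re s\le2$. If $d(s)\le100\ell$, some node has $|\im(s-a)|\le1/2$, and then $|\zeta|\le1/2$. In this case $\|F-\hat F\|\le\delta/4$, while $|1-\chi|\le2\mu$.

If $d(s)>100\ell$, take the nearest node of the form $a=1+\imath j\ell$ with $j\in\mathcal J$. Then
\[
\|F-\hat F\|\le\frac8{1-|\zeta|^2}\le9+2d(s)^2\le3d(s)^2,
\]
and Lemma~\ref{lem:switch}(iii) gives the claim.
\end{proof}

The blend $\chi r+(1-\chi)\hat F$ can have poles to the right of $\Gamma_2$. We remove them with the rational form of Nehari's theorem \cite{Glo}: \emph{if a transfer function $U$ has all its poles in $\re s>0$ and has Hankel norm $\sigma$, then there is a stable transfer function $Q$ with $\deg Q\le\deg U$ and $\|U-Q\|_\infty=\sigma$.}

\begin{lemma}\label{lem:stab}
Let $H$ be a transfer function without poles in $0<\re s\le2$, whose imaginary poles are simple with positive semidefinite residues. Suppose that $\Phi_H\succeq-\gamma I$, and that $\|H-F\|\le\eta$ for $1\le\re s\le2$. Then there is a passive $G$ with $\deg G\le\deg H$ and $\|G-F\|\le4\eta+\gamma/2$ on $\Gamma_1$.
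\end{lemma}

\begin{proof}
Let $U(s)=\int_0^\infty h(t)e^{st}\,dt$ be the sum of the principal parts of $H$ in $\re s>2$. Then $H-F-U$ is analytic and bounded for $\re s\ge2$.

The Hankel operator of $U$ relative to $\Gamma_2$ has kernel $e^{2t}h(t+t')e^{2t'}$. It has $H-F$ as a symbol, so its norm is at most $\eta$. Multiplication by $e^{-2t}$ is a contraction, so the Hankel operator with kernel $h(t+t')$ also has norm at most $\eta$. Hence there is a stable $Q$ with $\deg Q\le\deg U$ and $\|U-Q\|\le\eta$ on $\Gamma_0$. Put
\[
G:=H-U+Q+(\eta+\gamma/2)I .
\]
Then $G$ has no poles in $\re s>0$, has the same imaginary poles and residues as $H$, and satisfies $\Phi_G\succeq0$. So $G$ is passive, and $\deg G\le\deg H$.

It remains to bound $U-Q$ on $\Gamma_1$. The function $Q(x+\imath\omega)-U(-x+\imath\omega)$ is bounded and harmonic for $x\ge0$. Its norm is at most $\eta$ at $x=0$, and hence also at $x=1$. Cauchy's formula on $\Gamma_2$, applied to $H-F$, gives
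\[
\|U'(x+\imath\omega)\|\le\frac\eta{2\pi}\int_\R\frac{dt}{(2-x)^2+t^2}=\frac\eta{2(2-x)}\qquad(x<2).
\]
Therefore $\|U(1+\imath\omega)-U(-1+\imath\omega)\|\le\frac\eta2\log3\le\eta$. It follows that $\|U-Q\|\le2\eta$ on $\Gamma_1$. On that line we thus have $\|G-F\|\le\eta+2\eta+(\eta+\gamma/2)$.
\end{proof}

We can now return to the original system.

\begin{theorem}\label{th:main}
There is an absolute constant $c_2$ with the following property. Let $\xi>0$, let $Z$ be an $m\times m$ $\xi$-passive transfer function, and let $M\ge\|Z\|_\infty$. Let $R$ be a stable transfer function of order at most $k$, where $k\ge1$, such that
\[
\|Z-R\|_\infty\le\varepsilon M,\qquad0<\varepsilon\le1/2 .
\]
Then for every $K\ge10$ there is a $\xi$-passive $\hat Z$ with
\[
\|Z-\hat Z\|_\infty\le K\varepsilon M,\qquad
\deg\hat Z\le c_2\,mk\,\log\frac1\varepsilon\;\log\Big(2+\frac{\log(1/\varepsilon)}{\log K}\Big).
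\]
It has a normalized port-Hamiltonian realization with passivity radius at least $\xi/2$. The value $\xi=\Xi(Z)$ is allowed.
\end{theorem}

\begin{proof}
Since $\Phi_Z\succeq\xi I$, we have $\xi/2\le M$. If $K\varepsilon\ge2$, take $\hat Z=\frac\xi2I$. Otherwise put
\[
F(s):=\frac{Z_\xi(\xi s/2)}{2M},\qquad r(s):=\frac{R_\xi(\xi s/2)}{2M},\qquad\delta:=\frac\varepsilon2,\qquad\mu:=\frac K8 .
\]
Then \eqref{setup} holds and $1<\mu\le1/\delta$.

If no cell is marked, let $H=r$. By Corollary~\ref{cor:cells}, it satisfies the hypotheses of Lemma~\ref{lem:stab} with $\eta=\frac32\mu\delta$. Otherwise let
\[
H:=\chi r+(1-\chi)\hat F .
\]
We check the same hypotheses.

By Lemma~\ref{lem:switch}, $H$ has no poles in $0<\re s\le2$. Its imaginary poles come from $\hat F$, and their residues are multiplied by $1-\chi\ge0$. On $\Gamma_0$ we have $\Phi_H\succeq\chi\Phi_r$. In a marked cell, $\|\chi\Phi_r\|\le\mu\delta/8\le\gamma$. Elsewhere, $\Phi_r\succeq-\gamma I$ and $0\le\chi\le1$. So $\Phi_H\succeq-\gamma I$. Finally, for $1\le\re s\le2$, Lemmas~\ref{lem:switch} and~\ref{lem:interp} give
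\[
\|H-F\|\le\|\chi(r-F)\|+\|(1-\chi)(\hat F-F)\|\le\tfrac32\mu\delta .
\]

Lemma~\ref{lem:stab} now yields a passive $G$ of order $O(mkL\ell)$ with $\|G-F\|\le8\mu\delta=K\delta$ on $\Gamma_1$. The function
\[
\hat Z(s):=2M\,G(1+2s/\xi)+\tfrac\xi2I
\]
is $\xi$-passive and has error at most $K\varepsilon M$. We have $L=O(\log(1/\varepsilon))$, and $\alpha\ge(\log K)/25$ for $K\ge10$. The bound on the order therefore follows from \eqref{param}. The statement on the radius is Lemma~\ref{lem:radius}.
\end{proof}

\begin{remark}
The model $R$ need not be passive. For instance, we may take the balanced truncation of $Z$, whose error is at most twice the sum of the discarded Hankel singular values $\sigma_j$ \cite{Glo}. If $\varepsilon:=2\sum_{j>k}\sigma_j/\|Z\|_\infty\le1/2$, we obtain a model of the stated order with
\[
\Xi(\hat Z)\ge\Xi(Z),\qquad\|Z-\hat Z\|_\infty\le20\sum_{j>k}\sigma_j .
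\]
These are the singular values of the unshifted system. In the original variable, the interpolation nodes lie on the imaginary axis, on a grid of spacing $\xi/2$.
\end{remark}

Non-passive systems and shifts $\xi>\Xi$ are also considered in \cite{BGV}. In those cases some error is unavoidable even when the order is unrestricted. The next result shows that this is the only further obstruction.

\begin{corollary}\label{cor:nonpas}
Let $Z$ be any stable $m\times m$ transfer function, let $\xi>0$, and let $0<\varepsilon\le1$. Suppose that $R$ is stable of order at most $k$, that $Z'$ is $\xi$-passive of any order, and that
\[
\|Z-R\|_\infty+\|Z-Z'\|_\infty\le\varepsilon\|Z\|_\infty .
\]
Then there is a $\xi$-passive $\hat Z$ of order $O\big(mk\log\frac2\varepsilon\,\log(2+\log\frac2\varepsilon)\big)$ with $\|Z-\hat Z\|_\infty\le11\varepsilon\|Z\|_\infty$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to $Z'$ and $R$, with $M=2\|Z\|_\infty$, $K=10$, and $\varepsilon/2$ in place of $\varepsilon$.
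\end{proof}

\section{Lower bounds on the order}\label{sec:low}

We construct systems whose low order approximant has $k$ poles in the forbidden strip. Near each of these poles, a model that keeps the radius must almost attain equality in Hadamard's three lines theorem. This forces it to imitate a delay of length $\log(1/\varepsilon)$ over a frequency band whose width, for fixed $K$, is of order $\log\log(1/\varepsilon)$.

\begin{theorem}\label{th:low}
Let $k\ge1$, $0<\varepsilon<1$, $\Lambda=\log(1/\varepsilon)$ and $0<\theta\le1$. There are a scalar strictly passive $Z$, with $\Xi(Z)\ge2$ and $2\le\|Z\|_\infty\le8/3$, and a stable $R$ of order $k$ with $\|Z-R\|_\infty\le\varepsilon\|Z\|_\infty$, such that the following holds.

Let $10\le K\le1/(8\varepsilon)$. If $\hat Z$ is $2\theta$-passive, has order $N$, and satisfies $\|Z-\hat Z\|_\infty\le K\varepsilon\|Z\|_\infty$, then
\begin{equation}\label{low1}
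N+k\ge\frac k4\Big(\frac{\theta\Lambda}2-\log(96K)\Big).
\end{equation}
If in addition $\theta=1$ and $K\le\varepsilon^{-1/4}$, then
\begin{equation}\label{low2}
N+k\ge\frac{k\Lambda}{1024}\,\log_9\frac{\Lambda}{24\log K}.
\end{equation}
The condition that $\hat Z$ be $2\theta$-passive holds in particular when $\Xi(\hat Z)\ge\theta\,\Xi(Z)$.
\end{theorem}

\begin{proof}
\emph{The system.} Let $E(s)=(1+\Lambda s/q)^{-q}$, where the integer $q$ is so large that $E(1)\le2\varepsilon$. For $x\ge0$ we have $|E(x+\imath\omega)|\le E(x)\le1$ and $E(x)\ge\varepsilon^x$.

Put $a=1-\theta/2$. Let $y_1,\dots,y_k$ be equally spaced and symmetric about $0$, with spacing $T=k+\Lambda+2$. With $a_j=a+\imath y_j$, define
\[
f(s):=\frac\theta{32}\sum_{j=1}^k\frac{E(a)-E(s-\imath y_j)}{s-a_j},\qquad
\varphi(s):=\frac\theta{32}\sum_{j=1}^k\frac{E(a)}{s-a_j}.
\]
Both functions are real, and $f$ has no poles in $\re s\ge0$. On $\Gamma_0\cup\Gamma_1$ we have $\theta\sum_j|s-a_j|^{-1}\le2+2k/T\le4$. By the maximum principle,
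\[
|f|\le\tfrac14\ \ (\re s\ge0),\qquad|\varphi|\le\tfrac18\ \ (s\in\Gamma_0\text{ or }\re s\ge1),\qquad|f-\varphi|\le\tfrac\varepsilon4\ \ (\re s\ge1).
\]
Set
\[
Z(s):=\frac2{1-f(s+1)},\qquad R(s):=\frac2{1-\varphi(s+1)} .
\]
Then $Z_2=(1+f)/(1-f)$ is strictly passive and $Z(\infty)=2$. In the closed right half plane we have $8/5\le|Z|\le8/3$ and $|Z-R|\le\varepsilon$. This proves the claims about $Z$ and $R$.

\emph{An area inequality.} Put $S(s):=1-2/\hat Z(s-1)$ and $\Delta:=S-\varphi$. In the closed right half plane $|\hat Z|\ge8/5-1/3>5/4$. Hence $\Delta$ is proper, has degree at most $N+k$, and satisfies
\[
|\Delta|\le\tfrac83K\varepsilon+\tfrac14\varepsilon\le\eta:=3K\varepsilon\qquad\text{on }\Gamma_1 .
\]
Since $\re\hat Z\ge\theta$ for $\re s>-\theta$, the function $S$ is analytic in the strip $\Sigma=\{1-\theta<\re s<1\}$. So is
\[
h(s):=\Delta(s)\prod_{j=1}^k\tan\frac{\pi(s-a_j)}{2\theta}.
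\]
The tangent factors have modulus at most $1$ in $\Sigma$, so $|h|\le|\Delta|$ there. Moreover,
\begin{equation}\label{hval}
|h(a_j)|=\frac{\pi E(a)}{64}\prod_{i\ne j}\tanh\frac{\pi|y_i-y_j|}{2\theta}\ge\frac{\pi\varepsilon^a}{64}\big(1-2ke^{-\pi T}\big)\ge\frac{\varepsilon^a}{32}.
\end{equation}
Apply Lemma~\ref{lem:BW} to $\Delta$ and $\Gamma_1$, and integrate over the vertical lines in $\Sigma$. This gives
\begin{equation}\label{area}
\iint_\Sigma\log^+\frac{|h|}\eta\;dx\,d\omega\le\pi\theta^2(N+k).
\end{equation}

The open discs of radius $\theta/2$ about the points $a_j$ are disjoint and lie in $\Sigma$. By subharmonicity and \eqref{hval}, the mean of $\log(|h|/\eta)$ over each of them is at least $\theta\Lambda/2-\log(96K)$. Inserting this in \eqref{area} proves \eqref{low1}.

\emph{The full radius.} Let $\theta=1$ and $K\le\varepsilon^{-1/4}$. Now $|S|\le1$ for $\re s\ge0$. Thus $h$ is bounded in $\Sigma$, and $|h|\le2$ on $\Gamma_0$. By the three lines theorem,
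\[
\psi(s):=\log\frac{2\eta^{\re s}}{|h(s)|}
\]
is a nonnegative superharmonic function in $\Sigma$. By \eqref{hval}, $\psi(a_j)\le\log(64\sqrt{3K})\le3\log K$.

Fix $j$. For $i\ge0$, let $D_i$ be the open disc of radius $1/8$ about $a_j+\imath\,i/8$, and let $\psi_i$ be the mean of $\psi$ over $D_i$. If $s\in D_i$, the disc of radius $3/8$ about $s$ lies in $\Sigma$ and contains $D_{i+1}$. Hence $\psi(s)\ge\psi_{i+1}/9$. It follows that
\[
\psi_i\le9^i\psi_0\le9^i\psi(a_j)\le3\cdot9^i\log K .
\]
We also have $\log(1/\eta)\ge\Lambda/2$. The mean of $\log(|h|/\eta)$ over $D_i$ is therefore at least
\[
\tfrac12\log(1/\eta)-\psi_i\ge\Lambda/8\qquad\text{if}\quad0\le i\le i_0:=\log_9\frac\Lambda{24\log K}.
\]
We may assume that $i_0\ge0$. As $j$ varies and $i$ runs through the even integers in $[0,i_0]$, the discs are pairwise disjoint. There are at least $ki_0/2$ of them, each of area $\pi/64$. Now \eqref{area} gives \eqref{low2}.
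\end{proof}

\begin{corollary}
The estimate \eqref{law} holds for all $m,k\ge1$, $\varepsilon\le\varepsilon_0$ and $10\le K\le\varepsilon^{-1/4}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:main}. For the lower bound with $m=1$, take $\xi=2$ and $\theta=1$. Use \eqref{low2} if $\Lambda/\log K\ge24^2$, and \eqref{low1} otherwise. For small $\varepsilon_0$, the terms of size $O(k)$ are absorbed. For $m>1$, use $\diag(Z,2,\dots,2)$ and apply the scalar result to the $(1,1)$ entry of the reduced model.
\end{proof}

\begin{remark}
For fixed $m$, the worst-case order for relative error $10\varepsilon$ is thus $\Theta(k\Lambda\log\Lambda)$. For relative error $\varepsilon^{1-t}$, with $0<t\le1/4$ fixed, it is $\Theta(k\Lambda)$.
\end{remark}

\section{Using projection alone}\label{sec:proj}

The model in Theorem~\ref{th:main} is not obtained by projection alone. We now show that this is necessary. Let $\M$ be a minimal model, let $X$ be a certificate of $\M_\xi$, and let $V$ have full column rank. We call
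\begin{equation}\label{proj}
\{(V^\T XV)^{-1}V^\T XAV,\ (V^\T XV)^{-1}V^\T XB,\ CV,\ D\}
\end{equation}
a \emph{$\xi$-projection} of $\M$. It is $\xi$-passive; compare \cite[Section 6]{BGV}.

Every parameterized spectral zero interpolant of \cite[Section 4]{BGV} with $\xi<\Xi$ is a $\xi$-projection. Indeed, its deflating subspace lies in the one belonging to all spectral zeros of $Z_\xi$ in the right half plane. On that subspace the left and right projection matrices are related by $U=-XV$, where $X$ is the corresponding Riccati solution.

\begin{theorem}\label{th:proj}
For every $N\ge1$ and $0<\varepsilon\le1/8$ there are a scalar strictly passive $Z$, with $\Xi(Z)=2$ and $2\le\|Z\|_\infty\le4$, and a number $\xi_0\in(0,2)$, such that
\begin{enumerate}
\item[(i)] some $2$-passive $R$ of order one satisfies $\|Z-R\|_\infty\le\varepsilon$;
\item[(ii)] for $\xi_0\le\xi\le2$, every $\xi$-projection with at most $N$ states has $H_\infty$ error greater than $1/4$.
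\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda=27N+1$. For $\re s>0$,
\[
\frac\lambda{s+\lambda}=\frac1\pi\int_\R\frac{\lambda^2}{\lambda^2+t^2}\,\frac{dt}{s-\imath t}.
\]
For $\re s\ge1$, the functions $t\mapsto1/(s-\imath t)$ are uniformly bounded and uniformly Lipschitz. Hence some finite symmetric sum $Z_0(s)=\sum_jw_j/(s-\imath t_j)$, with $w_j>0$, is within $\varepsilon$ of $\lambda/(s+\lambda)$ on this half plane. It has a real minimal realization $B^\T(sI-J)^{-1}B$ with $J=-J^\T$. Let
\[
Z(s):=2+Z_0(s+1),\qquad\M:=\{J-I,B,B^\T,2\},\qquad R(s):=2+\frac\lambda{s+1+\lambda}.
\]
The poles of $Z$ lie on $\Gamma_{-1}$, and $Z_2=1+Z_0$ is passive. So $\Xi(Z)=2$. The norm bounds and (i) are clear.

Let $X$ be a certificate of $\M_2=\{J,B,B^\T,1\}$. The leading block $JX-XJ$ of $\W(X,\M_2)$ is positive semidefinite and has trace zero. It therefore vanishes, and then so does the off-diagonal block $B-XB$. By controllability, $X=I$.

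A $2$-projection with at most $N$ states thus has a transfer function
\[
\hat Z(s)=2+\sum_{j=1}^N\frac{\hat w_j}{s+1-\imath\hat t_j},\qquad\hat w_j\ge0,\quad\hat t_j\in\R .
\]
Suppose that its error is at most $1/4$. Evaluating the real part at $\imath\hat t_j$ gives $\hat w_j\le2$. Hence the nonnegative function $\re\hat Z(\imath\omega)-2$ has integral at most $2\pi N$. For $|\omega|\le\lambda-1$ we have $\re R(\imath\omega)-2\ge1/2$, and so $\re\hat Z(\imath\omega)-2\ge1/8$. This gives $27N/4\le2\pi N$, which is false. So (ii) holds for $\xi=2$.

If no $\xi_0$ existed, there would be $\xi_i$-projections with $\xi_i\to2$ and error at most $1/4$. Let them be given by certificates $X_i$ and orthonormal bases $V_i$. By \eqref{kypshift}, each $X_i$ is a certificate of $\M$, so it lies between the two extremal certificates $0\prec X_-\preceq X_+$ \cite{Wil}. A subsequence of $(X_i,V_i)$ therefore converges. Its limit gives a $2$-projection with error at most $1/4$, a contradiction.
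\end{proof}

\begin{remark}\label{rem:bath}
The example is the familiar representation of damping by a bath of oscillators \cite{CaL}. Since the certificate of $\M_2$ is unique, all positive-real characteristic values of $Z_2$ equal $1$, although $Z$ is within $\varepsilon$ of a first order system.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

The full passivity radius of a system can be kept with at most ten times the error of an unconstrained model of order $k$. For a fixed number of ports, the worst-case cost is a factor $\Theta(\log(1/\varepsilon)\log\log(1/\varepsilon))$ in the order. The interpolation nodes that achieve this are read off from the poles and imaginary spectral zeros of the shifted low order approximant.

Some questions remain open. The two sides of \eqref{law} differ by a factor $m$, and we do not know whether a tangential construction can remove it. When only a fixed fraction $\theta<1$ of the radius is to be kept and $K$ is fixed, our bounds differ by the iterated logarithm. Finally, the constant $c_2$ given by our proof is large, and the construction does not in general preserve the feedthrough matrix $D$. Further work is needed to turn it into a practical algorithm.

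\end{document}
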